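# Finite Termination for Convex Quadratic Vector Optimization by Radicals and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate gradient method minimizes a strictly convex quadratic exactly, in a number of steps bounded by the dimension. We prove a counterpart for $m$ convex quadratics on $\mathbb R^n$ whose Hessians have a positive definite sum. Our algorithm either recognizes the starting point as Pareto critical or returns an exact Pareto solution at which every objective is strictly smaller. We count real arithmetic operations, comparisons and root extractions. In this model the algorithm uses polynomially many operations and polynomially many linear programs of size $O(m)$. Its total cost is at most $2^{O(m)}\mathrm{poly}(n)$, whatever the conditioning and scaling of the objectives. No common conjugate basis is assumed.

Both ingredients are necessary. The problem has a bound polynomial in $m$ and $n$ if and only if linear programming has a polynomial bound in the same model. With square roots as the only radicals, no bound independent of the data exists, even for $m=n=2$.

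**Keywords:** multiobjective optimization; finite termination; subspace techniques; policy iteration; linear programming

## 1. Introduction

We consider the multiobjective optimization problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i(x)=\tfrac12\langle x,A_ix\rangle+\langle b_i,x\rangle,\quad i=1,\dots,m, \tag{MOP}$$

where each $A_i$ is positive semidefinite and $\sum_iA_i$ is positive definite. Finding some Pareto solution is easy: minimize the sum of the objectives. A descent method started at $x_0$ seeks more, namely a Pareto solution that is no worse than $x_0$ in any objective. The weights that produce such a point are unknown, and they can occupy an arbitrarily thin part of the simplex.

Multiobjective descent methods go back to Mukai [1] and Fliege and Svaiter [2]. Lucambio Pérez and Prudente [3] developed nonlinear conjugate gradient versions. Building on Yuan and Stoer [4], Chen, Tang and Yang [5] introduced the subspace minimization Barzilai–Borwein method (SMBBMO). It combines a small subspace, one aggregated Hessian and a separate scaling for each objective. This method is also the subject of Mahgoob [6], our starting point, and later subspace methods appear in [7, 8].

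The motivation in [5, 6] is that conjugacy, the source of finite termination for one objective, is not guaranteed for several objectives even when they are quadratic. Those papers prove linear convergence. We ask whether finite termination itself can be recovered.

The closest result is the procedure of Fukuda, Graña Drummond and Masuda [9]. It requires a basis that is conjugate for all the Hessians at once, and for $m\ge3$ such a basis generally does not exist. The multiobjective Newton method [10] solves a strictly convex instance in one step, but that step is a min–max problem whose solution need not be expressible by radicals (Proposition 5.3). Methods of real algebraic geometry [11, 12] treat $m$ quadratics in $n^{O(m)}$ operations and describe points implicitly, through roots of polynomials. For a single ball constraint, Ye [13] obtains approximate solutions with a doubly logarithmic dependence on the accuracy.

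We prove that an exact improving Pareto solution can be computed with a number of arithmetic operations and radicals bounded in terms of $m$ and $n$ alone. The bound is polynomial apart from the cost of small linear programs (Theorem 4.3). The method has three design features.

- **Subspace construction.** For an aggregated Hessian $B$, we search the subspace spanned by the vectors $B^{-1}\nabla F_i(x_0)$. Each direction found is then replaced by a nearly as good member of a fixed finite set.

- **Scalings.** Suitable weights are approximated by the value of a discounted game, which we solve by approximate policy iteration. The game can have exponentially many actions, so the bound of [14] is not polynomial here. A counting argument supplies a polynomial bound.

- **Exact correction.** After a short Newton phase, at most $m$ least-squares corrections of the weights give a weighted sum whose exact minimizer improves every objective.

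Several of these ideas have antecedents. The shared matrix with individual scalings comes from [5, 15]. Contraction of logarithmic weights is used for Lewis weights in [16], and games describe orders of magnitude in convex programs in [17]. Our counting lemma is a nonlinear relative of a lemma of Goemans, reported in [18], and of a lemma used for robust policy iteration in [19]. The correction treats one scale at a time, in the spirit of layered least squares [20].

Section 2 fixes the notation and the model of computation. Section 3 develops the algorithm. Section 4 proves finite termination and the equivalence with linear programming. Section 5 presents hard instances, and Section 6 concludes.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$ with $m\ge2$, let $\Delta_m$ be the unit simplex, and let $\mathbf 1$ be the vector of ones. The symbols $\preceq$ and $\prec$ denote the componentwise order on vectors and the semidefinite order on symmetric matrices. For $H\succeq0$ put $\|x\|_H^2=\langle x,Hx\rangle$. We write $\log$ for the binary logarithm, with $\log0=-\infty$, and $2^u$ for the vector with entries $2^{u_i}$.

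### 2.1 Pareto Optimality Concepts

A point $x^*$ is a *Pareto solution* if no $x$ satisfies $F(x)\preceq F(x^*)$ and $F(x)\ne F(x^*)$. It is *Pareto critical* if no $d$ satisfies $\langle\nabla F_i(x^*),d\rangle<0$ for all $i$. Equivalently, $0$ lies in the convex hull of the gradients at $x^*$.

Pareto solutions are critical, and the converse holds for strictly convex objectives [10, Theorem 3.1]. Every minimizer of $\sum_i\lambda_iF_i$ with $\lambda\succ0$ is a Pareto solution.

### 2.2 The Problem and the Model of Computation

**Assumption 2.1.** $A_i\succeq0$ for all $i\in[m]$, and $\sum_iA_i\succ0$.

This assumption holds throughout. After a translation we may take $x_0=0$ and

$$F_i(x)=\langle g_i,x\rangle+\tfrac12\|x\|_{A_i}^2 .$$

Put $A(\lambda)=\sum_i\lambda_iA_i$ and $g(\lambda)=\sum_i\lambda_ig_i$. For $\lambda\succ0$, the weighted sum has the unique minimizer $x(\lambda)=-A(\lambda)^{-1}g(\lambda)$.

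**Problem (P).** Decide whether $x_0$ is Pareto critical. If it is not, compute a Pareto solution $x^*$ with $F(x^*)\preceq F(x_0)$.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or the extraction of a $k$-th root of a nonnegative number. Our algorithm uses only $k=2$ and $k=2^\ell-1$ with $\ell\le m$. We make no claim about bit complexity or rounding errors.

### 2.3 The Damped Newton Method

On the bounded convex set $\{x:F(x)\prec0\}$, assumed nonempty, define

$$\Phi(x)=-\sum_{i\in[m]}\ln(-F_i(x)),\qquad \delta(x)=\|\nabla\Phi(x)\|_{\nabla^2\Phi(x)^{-1}} .$$

The function $\Phi$ is standard self-concordant, and its Hessian is positive definite. We use the following result [21, Sections 5.1–5.2].

**Lemma 2.2.** The damped Newton iterate $x^+=x-(1+\delta(x))^{-1}\nabla^2\Phi(x)^{-1}\nabla\Phi(x)$ satisfies $F(x^+)\prec0$ and

$$\Phi(x^+)\le\Phi(x)-\delta(x)+\ln(1+\delta(x)),\qquad \delta(x^+)\le2\delta(x)^2 .$$

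## 3. A Subspace Scaling Method for Quadratic MOPs

In Sections 3.1–3.3 the point $x_0=0$ is not critical. Hence the sets

$$K_i=\{d:\ \langle g_i,d\rangle=-1,\ \ \langle g_j,d\rangle\le0\ \text{ for all } j\in[m]\}$$

are nonempty. Put $\rho=m^3n$ and $\eta=\log\rho\ge3$.

### 3.1 Choice of Subspace

Symmetric Gaussian elimination gives decompositions

$$A_j=\sum_k\omega_{jk}\,v_{jk}v_{jk}^\top,\qquad\omega_{jk}>0,$$

with at most $n$ terms each. The entries of a Schur complement are minors divided by one common minor. We can therefore scale $v_{jk}$ so that each of its nonzero entries is, up to sign, a minor of $A_j$.

Let $\mathcal V$ consist of all the vectors $v_{jk}$ and $g_j$. Call $d\in K_i$ *basic* if $g_i$ and the members of $\mathcal V$ orthogonal to $d$ together span $\mathbb R^n$. Such a $d$ solves a nonsingular system consisting of $\langle g_i,d\rangle=-1$ and $n-1$ equations $\langle v,d\rangle=0$ with $v\in\mathcal V$. The set $\mathcal D_i$ of basic directions is therefore finite.

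**Lemma 3.1.** Let $\lambda\succ0$, $B=A(\lambda)$ and $i\in[m]$. With polynomially many operations and one linear program, having at most $m+1$ variables and $3m+1$ constraints, we can find $d_i\in\mathcal D_i$ such that

$$\|d_i\|_B^2\le m^2n\,\|d\|_B^2\qquad\text{for all }d\in K_i. \tag{1}$$

Consequently,

$$\max_j\lambda_j\|d_i\|_{A_j}^2\le\rho\,\max_j\lambda_j\|d\|_{A_j}^2\qquad\text{for all }d\in K_i. \tag{2}$$

*Proof.* Let $\Omega=\mathrm{span}\{B^{-1}g_1,\dots,B^{-1}g_m\}$. The $B$-orthogonal projection onto $\Omega$ preserves every $\langle g_j,d\rangle$ and does not increase $\|d\|_B$. Take a $B$-orthonormal basis of $\Omega$, and minimize the largest absolute coordinate over $K_i\cap\Omega$. This is a linear program of the stated size. Its solution $d$ satisfies $\|d\|_B\le\sqrt m\,\min_{K_i}\|\cdot\|_B$.

Now consider the norm

$$\phi(y)=\sum_{j,k}\sqrt{\lambda_j\omega_{jk}}\,|\langle v_{jk},y\rangle|,\qquad \|y\|_B\le\phi(y)\le\sqrt{mn}\,\|y\|_B .$$

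If $d$ is not basic, choose $w\ne0$ orthogonal to $g_i$ and to all members of $\mathcal V$ that are orthogonal to $d$. Let $I$ be the set of $t$ with $\langle v,d+tw\rangle\langle v,d\rangle\ge0$ for every $v\in\mathcal V$. This is a closed interval with $0$ in its interior. On $I$ we have $d+tw\in K_i$, and $\phi(d+tw)$ is affine in $t$.

Since $\phi$ is coercive, its minimum on $I$ is attained at a finite endpoint. Move $d$ there. Some $v\in\mathcal V$ with $\langle v,w\rangle\ne0$ becomes orthogonal to $d$, so the span in the definition of a basic direction gains a dimension. After at most $n$ moves we reach a basic direction $d_i$ without having increased $\phi$. This proves (1).

Finally, $\|y\|_B^2$ lies between $\max_j\lambda_j\|y\|_{A_j}^2$ and $m$ times that maximum, which gives (2). ∎

### 3.2 Selection of the Scalings

A *policy* is a tuple $\pi=(d_1,\dots,d_m)\in\mathcal D_1\times\dots\times\mathcal D_m$. We attach to it the positive weights that solve

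$$\lambda_i^2=\max_j\lambda_j\|d_i\|_{A_j}^2,\qquad i\in[m]. \tag{3}$$

The numbers $\|d_i\|_{A_j}^2=\langle d_i,\nabla F_j(d_i)-\nabla F_j(0)\rangle$ are the secant products that appear in the Barzilai–Borwein rule.

To study (3), put $\gamma_j(d)=\log\|d\|_{A_j}^2$ and define

$$T_\pi(u)_i=\tfrac12\max_j\{u_j+\gamma_j(d_i)\},\qquad T(u)_i=\min_\pi T_\pi(u)_i .$$

These values are finite by Assumption 2.1. For each $u$, a single policy attains all $m$ minima.

Each map $S\in\{T,T_\pi\}$ is monotone and satisfies $S(u+t\mathbf 1)=S(u)+\frac t2\mathbf 1$. It is therefore a contraction with factor $\frac12$ in the maximum norm. Iterating $S$ shows that

$$S(u)\preceq u\quad\Longrightarrow\quad\text{the fixed point of }S\text{ is }\preceq S(u). \tag{4}$$

Let $u^\pi$ and $u^*$ be the fixed points of $T_\pi$ and $T$. Then $2^{u^\pi}$ solves (3). Also $u^*=u^{\pi^*}$ for a policy $\pi^*$ attaining the minima at $u^*$. By (4), $u^*\preceq u^\pi$ for every $\pi$.

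**Lemma 3.2.** Given $\pi$, the vector $2^{u^\pi}$ can be computed with polynomially many operations.

*Proof.* This is the classical computation for deterministic discounted problems [22]. Define

$$W^1_{ij}=\tfrac12\gamma_j(d_i),\qquad W^{\ell+1}_{ij}=\tfrac12\max_k\{\gamma_k(d_i)+W^\ell_{kj}\},$$

so that $T_\pi^\ell(u)_i=\max_j\{W^\ell_{ij}+2^{-\ell}u_j\}$. Put

$$y_i=\max_{1\le\ell\le m}\frac{W^\ell_{ii}}{1-2^{-\ell}}\in[-\infty,\infty).$$

The identity $u^\pi=T_\pi^\ell(u^\pi)$ gives $y\preceq u^\pi$.

Let $\nu(i)$ attain the maximum in $T_\pi(u^\pi)_i$. If $i$ lies on a cycle of $\nu$, going once around that cycle gives $y_i=u_i^\pi$. From any index, $m$ applications of $\nu$ end on a cycle. Hence $T_\pi^m(y)=u^\pi$.

Written for the numbers $2^{W^\ell_{ij}}$ and $2^{y_i}$, these formulas involve only products, comparisons, square roots and roots of order $2^\ell-1$. ∎

Let $\pi_0$ be the policy that Lemma 3.1 produces for $\lambda=\mathbf 1$. Given $\pi_k$, put $u^k=u^{\pi_k}$, and let $\pi_{k+1}$ be the policy produced for $\lambda=2^{u^k}$. Define

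$$e_k=\max_i(u_i^k-u_i^*),\qquad R=\min\{k\ge0:\ u^{k+1}\succeq u^k-4\eta\mathbf 1\}.$$

**Proposition 3.3.** The index $R$ is finite, $e_R\le10\eta$, and

$$e_k>4\eta,\qquad e_{k+1}\le\tfrac34e_k\qquad\text{for all }k<R. \tag{5}$$

*Proof.* By (2), $T_{\pi_{k+1}}(u^k)\preceq T(u^k)+\frac\eta2\mathbf 1$. Also $T(u^k)\preceq T_{\pi_k}(u^k)=u^k$. Hence

$$T_{\pi_{k+1}}(u^k+\eta\mathbf 1)\preceq T(u^k)+\eta\mathbf 1\preceq u^k+\eta\mathbf 1 .$$

Now (4) gives $u^{k+1}\preceq T(u^k)+\eta\mathbf 1$. Since $T(u^k)\preceq u^*+\frac{e_k}2\mathbf 1$, we obtain $e_{k+1}\le\frac12e_k+\eta$.

If $e_k\le4\eta$, then $u^{k+1}\succeq u^*\succeq u^k-4\eta\mathbf 1$, so the test defining $R$ is met. This proves (5) and the finiteness of $R$. Finally, $e_R\le e_{R+1}+4\eta\le\frac12e_R+5\eta$. ∎

The final policy yields a point that is nearly best for all objectives at once.

**Proposition 3.4.** Let $\pi_R=(d_1,\dots,d_m)$, $\lambda=2^{u^R}$ and

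$$\bar x=\frac1{m^2}\sum_{i\in[m]}\frac{d_i}{\lambda_i}. \tag{6}$$

Then $F(\bar x)\prec0$, and every $x$ with $F(x)\prec0$ satisfies $-F(x)\preceq-\rho^{13}F(\bar x)$.

*Proof.* By (3), $\|d_i/\lambda_i\|_{A_j}^2\le1/\lambda_j$, so $\|\bar x\|_{A_j}^2\le1/(m^2\lambda_j)$. Since $d_i\in K_i$ for every $i$, we have $\langle g_j,\bar x\rangle\le-1/(m^2\lambda_j)$. Thus

$$-F_j(\bar x)\ge\frac1{2m^2\lambda_j}.$$

Put $\lambda^*=2^{u^*}$. The equation $u^*=T(u^*)$ and inequality (2) at $\lambda^*$ give

$$(\lambda_i^*)^2\le\rho\max_j\lambda_j^*\|d\|_{A_j}^2\qquad\text{for all }d\in K_i .$$

Let $F(x)\prec0$ and $t_j=-\langle g_j,x\rangle$. Then $t_j\ge-F_j(x)>0$ and $\|x\|_{A_j}^2\le2t_j$. Choose $i$ maximizing $\lambda_i^*t_i$, and call this maximum $\tau$. Taking $d=x/t_i\in K_i$ gives $\tau^2\le2\rho\tau$, so $\tau\le2\rho$.

Proposition 3.3 gives $\lambda\preceq\rho^{10}\lambda^*$. Therefore

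$$-F_j(x)\le\frac{2\rho}{\lambda_j^*}\le\frac{2\rho^{11}}{\lambda_j}\le-4m^2\rho^{11}F_j(\bar x).$$

The claim follows from $4m^2\le\rho^2$. ∎

### 3.3 Exact Correction of the Weights

Suppose that $F(\hat x)\prec0$ and

$$\delta(\hat x)\le\varepsilon:=2^{-m-6}. \tag{7}$$

The natural weights are $\hat\lambda_i=-1/F_i(\hat x)$. However, $F(x(\lambda))$ can be arbitrarily sensitive to $\lambda$, so these weights need a correction.

Make a linear change of variables so that $A(\hat\lambda)=I$. This leaves $\delta(\hat x)$ unchanged. Write

$$f_i(z):=\hat\lambda_iF_i(\hat x+z)=-1+\langle a_i,z\rangle+\tfrac12\|z\|_{C_i}^2,\qquad C_i\succeq0,\quad\sum_iC_i=I .$$

For $w\in\mathbb R^m$ put $a(w)=\sum_iw_ia_i$ and $C(w)=\sum_iw_iC_i$. Note that $\|C(w)\|\le\|w\|_\infty$. For $w\succ0$, the minimizer of $\sum_iw_if_i$ is $z(w)=-C(w)^{-1}a(w)$.

**Ordering the objectives.** Renumber the objectives by Gram–Schmidt orthogonalization with pivoting. Thus, with $V_p=\mathrm{span}\{a_1,\dots,a_p\}$ and $V_0=\{0\}$,

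$$\sigma_p:=\mathrm{dist}(a_p,V_{p-1})=\max_i\mathrm{dist}(a_i,V_{p-1}).$$

The numbers $\sigma_p$ are nonincreasing. Let $r$ count those that are at least $1$. Choose orthonormal $q_1,\dots,q_r$ with $V_p=\mathrm{span}\{q_1,\dots,q_p\}$, and let $\Pi_p$ be the orthogonal projection onto $V_p$. For all $i\in[m]$ and $p\le r$,

$$|\langle a_i,q_p\rangle|\le\sigma_p,\qquad \mathrm{dist}(a_i,V_r)<1. \tag{8}$$

Suppose that $h\in\mathbb R^m$ is supported in $[p]$, where $p\le r$. For $l\le p$, taking the inner product of $a(h)$ with $q_l$ gives

$$|h_l|\le\frac{\|a(h)\|}{\sigma_p}+\sum_{i>l}|h_i| .$$

Downward induction on $l$ yields

$$\|h\|_\infty\le2^{m-1}\|a(h)\|/\sigma_p. \tag{9}$$

**The corrections.** The Newton direction $s$ of $\Phi$ at $\hat x$ solves $(I+\sum_ia_ia_i^\top)s=-a(\mathbf 1)$, and $\delta(\hat x)^2=\|s\|^2+\sum_i\langle a_i,s\rangle^2$. Set $w_i^r=1+\langle a_i,s\rangle$. Then $a(w^r)=-s$, so

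$$\|w^r-\mathbf 1\|_\infty\le\varepsilon,\qquad\|z(w^r)\|\le2\varepsilon. \tag{10}$$

For $p=r,r-1,\dots,1$, put $w^{p-1}=w^p+h^p$, where

$$h^p=\arg\min\big\{\|a(w^p+h)\|_{C(w^p)^{-1}}:\ h\text{ is supported in }[p]\big\}. \tag{11}$$

Each step is a linear least-squares problem, after which one more weight stays fixed.

**Proposition 3.5.** Under (7), all steps (11) are well defined, $\|w^0-\mathbf 1\|_\infty\le\frac13$, and

$$|f_i(z(w^0))+1|\le\tfrac18\qquad\text{for all }i\in[m].$$

*Proof.* Put $z^p=z(w^p)$ and $\zeta_p=\|\Pi_pz^p\|$. We prove by downward induction on $p=r,\dots,1$ that

$$\|h^p\|_\infty\le\frac{2^m\zeta_p}{\sigma_p},\qquad\|z^{p-1}-z^p\|\le3\zeta_p,\qquad\zeta_{p-1}\le\|\Pi_pz^{p-1}\|\le\frac{\zeta_p}{2\sigma_p}. \tag{12}$$

Assume (12) for all larger indices. Since $\sigma_l\ge1$ for $l\le r$, (10) gives $\sum_{l=p}^r\zeta_l\le2\zeta_r\le4\varepsilon$. Hence

$$\|w^p-\mathbf 1\|_\infty\le\varepsilon+2^m\sum_{l=p}^r\zeta_l\le\tfrac5{64}<\tfrac13. \tag{13}$$

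The matrix $M=C(w^p)$ therefore satisfies $\frac23I\preceq M\preceq\frac43I$.

Let $y=a(h^p)\in V_p$, and put

$$\tilde z=z^p-M^{-1}y=-M^{-1}a(w^{p-1}).$$

The optimality condition of (11) is $\Pi_p\tilde z=0$. Consequently,

$$\tfrac34\|y\|^2\le\langle y,M^{-1}y\rangle=\langle y,z^p\rangle\le\|y\|\,\zeta_p .$$

Thus $\|y\|\le\frac43\zeta_p$ and $\|\tilde z-z^p\|\le2\zeta_p$. By (9), the first inequality in (12) holds. It follows that the bound (13) also holds for $w^{p-1}$. Moreover,

$$\|\tilde z\|\le2\varepsilon+3\sum_{l=p}^r\zeta_l\le14\varepsilon .$$

With $M'=C(w^{p-1})=M+C(h^p)$ we have

$$z^{p-1}=(M')^{-1}M\tilde z=\tilde z-(M')^{-1}C(h^p)\tilde z .$$

Therefore

$$\|z^{p-1}-\tilde z\|\le\frac32\cdot\frac{2^m\zeta_p}{\sigma_p}\cdot14\varepsilon=\frac{21}{64}\,\frac{\zeta_p}{\sigma_p}.$$

Together with $\Pi_p\tilde z=0$ and $\|\tilde z-z^p\|\le2\zeta_p$, this gives the other inequalities in (12). The induction is complete.

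We now have $\|w^0-\mathbf 1\|_\infty\le\frac13$ and $\|z^0\|\le14\varepsilon$. If $r=0$, these bounds follow directly from (10). For $1\le p\le r$, (12) gives

$$\|\Pi_pz^0\|\le\|\Pi_pz^{p-1}\|+3\sum_{l=1}^{p-1}\zeta_l\le\frac{\zeta_p}{2\sigma_p}+6\zeta_{p-1}\le\frac{7\zeta_p}{2\sigma_p}.$$

By (8),

$$|\langle a_i,z^0\rangle|\le\sum_{p=1}^r\sigma_p\|\Pi_pz^0\|+\|z^0\|\le28\varepsilon .$$

Since $\varepsilon\le1/256$, also $\frac12\|z^0\|_{C_i}^2\le98\varepsilon^2\le\varepsilon$. Hence $|f_i(z^0)+1|\le29\varepsilon<\frac18$. ∎

The factors $\sigma_p$ may be arbitrarily large. They cancel in the last estimate, which is why $r\le m$ corrections suffice for all data.

### 3.4 The Algorithm

**Algorithm 1** (subspace scaling with exact correction)

**Input:** $A_1,\dots,A_m$ and $g_1,\dots,g_m$.

1. Test by linear programming whether $0\in\mathrm{conv}\{g_1,\dots,g_m\}$. If so, report that $x_0$ is critical and stop.
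2. Compute $\pi_0$ by Lemma 3.1 with $\lambda=\mathbf 1$, and its weights $\lambda^0$ by Lemma 3.2.
3. **For** $k=0,1,2,\dots$:
   - (a) Compute $\pi_{k+1}$ by Lemma 3.1 with $\lambda=\lambda^k$.
   - (b) Compute its weights $\lambda^{k+1}$ by Lemma 3.2.
   - (c) If $\rho^4\lambda^{k+1}\succeq\lambda^k$, set $R=k$ and leave the loop.
4. Starting from the point (6), take damped Newton steps on $\Phi$ until the iterate $\hat x$ satisfies (7).
5. Compute $w^0$ by (11). Return $\lambda_i=w_i^0\hat\lambda_i$ for $i\in[m]$, and $x^*=x(\lambda)$.

## 4. Convergence Analysis

Proposition 3.3 shows that the errors $e_k$ decrease geometrically, but $e_0$ can be arbitrarily large. The main task is to bound $R$ independently of $e_0$.

### 4.1 The Number of Scaling Rounds

Let $\theta\in\mathbb R^N$, with $N=O(mn^2)$, list the entries of all $A_j$ and $g_j$. The *size* of a nonzero polynomial $P\in\mathbb Z[X_1,\dots,X_N]$ is $\deg P+\log\|P\|_1$, where $\|P\|_1$ is the sum of the absolute values of its coefficients.

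We say that a number $\beta>0$ has *size at most $D$* if $\beta=P(\theta)/Q(\theta)$ for polynomials $P,Q$ of size at most $D$. Size bounds add under products and quotients.

**Lemma 4.1.** Let $D\ge1$ be an integer, and let $\beta_1,\dots,\beta_s$ have size at most $D$. Suppose that $\beta_k\ge\beta_{k+1}^2$ for $k<s$ and that $\beta_s\ge2$. Then $2^s\le(4sD)^{N+1}$. In particular, $s=O(N\log(2ND))$.

*Proof.* Downward induction gives $\beta_k\ge2\prod_{l>k}\beta_l$. Hence the products $\beta_S=\prod_{k\in S}\beta_k$, for $S\subseteq[s]$, differ pairwise by a factor of at least $2$. Each therefore exceeds the sum of all smaller ones. It follows that the sums $\sum_{S\in\mathcal S}\beta_S$ are distinct for the $2^{2^s}$ families $\mathcal S$ of subsets of $[s]$.

Write $\beta_k=P_k(\theta)/Q_k(\theta)$, and define

$$P_{\mathcal S}=\sum_{S\in\mathcal S}\ \prod_{k\in S}P_k\prod_{k\notin S}Q_k .$$

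Its value at $\theta$ is $\prod_kQ_k(\theta)\cdot\sum_{S\in\mathcal S}\beta_S$, so these integer polynomials are distinct.

Each has degree at most $sD$ and coefficients of absolute value at most $2^{s+sD}$. There are at most $(sD+1)^N$ monomials of such degree. Counting the possible polynomials and taking logarithms gives

$$2^s\le(s+sD+2)(sD+1)^N\le(4sD)^{N+1}.\qquad∎$$

**Proposition 4.2.** For all data satisfying Assumption 2.1 with $x_0$ not critical,

$$R=O\big(mn^2(m+\log n)\big).$$

If every $A_j$ is positive definite with condition number at most $\kappa$, then also

$$R\le1+\log_{4/3}(1+\log\kappa).$$

*Proof.* We first bound the sizes of the curvatures. A minor of $A_j$ is a polynomial in $\theta$ of degree at most $n$ and $1$-norm at most $n!$. By Cramer's rule, the coordinates of a basic direction $d$ are quotients, with a common denominator, of polynomials of degree at most $n^2$ and $1$-norm at most $(n!)^{n+1}$. Every nonzero $\|d\|_{A_j}^2$ therefore has size at most an integer $D_0=O(n^3)$.

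Next fix a policy $\pi$ and an index $i$. Follow the map $\nu$ from the proof of Lemma 3.2, starting at $i$. After $h$ steps it enters a cycle of length $\ell$, where $h+\ell\le m$. Let $\gamma^{(t)}$ be the logarithmic curvature used at step $t$; it is finite. Then $u_i^\pi=\sum_{t\ge1}2^{-t}\gamma^{(t)}$. With $c=2^h(2^\ell-1)\le2^m$, this gives

$$c\,u_i^\pi=(2^\ell-1)\sum_{t=1}^h2^{h-t}\gamma^{(t)}+\sum_{t=1}^\ell2^{\ell-t}\gamma^{(h+t)} .$$

The coefficients on the right are positive integers with sum $c$. Hence $2^{cu_i^\pi}$ has size at most $cD_0$.

Apply this to $\pi_k$ and $\pi^*$ at an index attaining $e_k$. We obtain a positive integer $c_k\le4^m$ such that $2^{c_ke_k}$ has size at most $2c_kD_0$. By doubling $c_k$ repeatedly, we may assume $4^m/2<c_k\le4^m$. All these numbers then have size at most $D=2\cdot4^mD_0$.

Since $(3/4)^5<1/4$, (5) gives $c_ke_k\ge2c_{k+5}e_{k+5}$ whenever $k+5<R$. It also gives $c_ke_k\ge1$ for $k<R$. Lemma 4.1 thus applies to the numbers $2^{c_ke_k}$ with $k=0,5,10,\dots$ and $k<R$. We conclude that

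$$R=O(N\log(2ND))=O\big(mn^2(m+\log n)\big).$$

For the second bound, note that $A(\mathbf 1)$ also has condition number at most $\kappa$. By (1), the directions of $\pi_0$ satisfy $\|d_i\|_{A_j}^2\le\rho\kappa^2\|d\|_{A_j}^2$ for all $j$ and all $d\in K_i$. Hence, for every $u$,

$$T_{\pi_0}(u)\preceq T(u)+\big(\tfrac\eta2+\log\kappa\big)\mathbf 1 .$$

Taking $u=u^0$ gives $e_0\le\eta+2\log\kappa$. If $R\ge1$, then (5) gives $(4/3)^{R-1}<e_0/(4\eta)\le1+\log\kappa$. ∎

### 4.2 Finite Termination

**Theorem 4.3.** Let Assumption 2.1 hold. Algorithm 1 solves Problem (P) and has the following properties.

1. If $x_0$ is not critical, it returns weights $\lambda\succ0$ and the exact minimizer $x^*$ of $\sum_i\lambda_iF_i$. This Pareto solution satisfies $F(x^*)\prec F(x_0)$.

2. In that case, for every $i\in[m]$,
$$F_i(x_0)-F_i(x^*)\ge\frac1{3m}\max\{F_i(x_0)-F_i(x):\ F(x)\preceq F(x_0)\}.$$

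3. It solves $O(m^2n^2(m+\log n))$ linear programs, each with $O(m)$ variables and constraints. It performs $\mathrm{poly}(m,n)$ further operations.

4. With the linear programs solved by enumeration, the total number of operations is $2^{O(m)}\mathrm{poly}(n)$.

The bounds in (3) and (4) do not depend on the matrices, the linear terms or the starting point.

*Proof.* Step 1 decides criticality. In coordinates of $\mathrm{span}\{g_1,\dots,g_m\}$ it is a linear program of size $O(m)$.

Suppose that $x_0$ is not critical. Steps 2 and 3 compute $R+2$ policies. By Lemmas 3.1 and 3.2, each costs $m$ linear programs and polynomially many operations. Proposition 4.2 bounds $R$.

Proposition 3.4 gives $\Phi(\bar x)-\inf\Phi\le13m\ln\rho$. By Lemma 2.2, each Newton step with $\delta>\frac14$ decreases $\Phi$ by at least $\frac14-\ln\frac54>0$. So $\delta\le\frac14$ holds after $O(m\log\rho)$ steps. From then on, each step replaces $2\delta$ by at most its square, and (7) holds after $O(\log m)$ more steps.

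Step 5 consists of a change of variables, an orthogonalization, at most $m$ least-squares problems and the final linear system. This proves assertion 3. A linear program with $O(m)$ variables and constraints can be solved by examining $2^{O(m)}$ subsystems, which proves assertion 4.

By Proposition 3.5, $\lambda\succ0$ and

$$-\lambda_iF_i(x^*)=-w_i^0f_i(z(w^0))\in\big[\tfrac12,\tfrac32\big].$$

This proves assertion 1. If $F(x)\preceq0$, the minimality of $x^*$ gives

$$-\lambda_iF_i(x)\le-\sum_j\lambda_jF_j(x)\le-\sum_j\lambda_jF_j(x^*)\le\frac{3m}2\le-3m\lambda_iF_i(x^*),$$

which is assertion 2. ∎

In particular, Problem (P) takes polynomially many operations whenever $m=O(\log n)$. Since $x_0$ is arbitrary, Algorithm 1 can also finish a run of any descent method without giving up progress in any objective.

### 4.3 Equivalence with Linear Programming

**Theorem 4.4.** In the model of Section 2.2, the following statements are equivalent.

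1. Problem (P), under Assumption 2.1, can be solved in $\mathrm{poly}(m,n)$ operations.
2. Problem (P) with $A_1=\dots=A_m=I$ can be solved in $\mathrm{poly}(m,n)$ operations.
3. Linear programs can be solved in a number of operations polynomial in the numbers of variables and constraints.

*Proof.* Theorem 4.3 gives $3\Rightarrow1$, and $1\Rightarrow2$ is trivial.

Assume statement 2. The criticality decision then tests whether $0$ lies in the convex hull of a given list of vectors. The remaining reduction is of a standard kind; compare [23]. We first show how to decide whether $b\in\mathrm{cone}\{v_1,\dots,v_k\}$.

If $0\notin\mathrm{conv}\{v_1,\dots,v_k\}$, then $b$ lies in the cone exactly when $0\in\mathrm{conv}\{v_1,\dots,v_k,-b\}$.

Otherwise, delete vectors one at a time to find a minimal sublist whose convex hull contains $0$. All coefficients in that convex combination are positive, so the cone contains the span $V$ of the sublist. Projecting all the data onto $V^\perp$ preserves the answer and lets us discard the sublist. Repeating this decides the question with $O(k^2)$ tests.

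If $b$ lies in the cone, a further pass of deletions finds a minimal sublist whose cone contains $b$. It is linearly independent by Carathéodory's theorem, so Gaussian elimination gives the coefficients. We can thus solve systems of linear equations in nonnegative variables. By duality, we can solve linear programs. ∎

Without root extractions, statement 3 is the subject of Smale's ninth problem [24]. None of our results depends on its answer.

## 5. Hard Instances

### 5.1 Higher Roots Cannot Be Avoided

For fixed $m$ and $n$, an algorithm with a bounded number of operations is a finite computation tree. In this subsection the tree may use arbitrary real constants.

**Theorem 5.1.** Let $n=m\ge2$, and let $p$ be a prime dividing $2^m-1$. Consider computation trees whose operations are arithmetic, comparisons, $k$-th roots with $p\nmid k$, and the selection of the $j$-th real root of a nonzero polynomial of degree less than $p$. No finite tree of this kind solves Problem (P) for all instances with positive definite diagonal Hessians.

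*Proof.* Write $x=(\xi_1,\dots,\xi_m)$, with indices taken modulo $m$. For $t\ge1$ let

$$F_i(x)=-\xi_i+\tfrac12c_i\xi_{i-1}^2+\frac{\|x\|^2}{2t^2},\qquad c_1=t,\quad c_2=\dots=c_m=1.$$

The starting point $0$ is not critical. The numbers $s_i=t^{-2^{i-1}/(2^m-1)}$, for $i\in[m]$, lie in $[1/t,1]$ and satisfy $c_is_{i-1}^2=s_i$. Substituting $\xi_i=s_iy_i$ gives

$$\frac{F_i}{s_i}=-y_i+\tfrac12y_{i-1}^2+\frac1{2t^2s_i}\sum_js_j^2y_j^2 .$$

Let $y(t)$ correspond to any valid output. Then $y_i\ge y_{i-1}^2/2$ for all $i$, so $y(t)\in[0,2]^m$. Since the output is critical, some $\lambda(t)\in\Delta_m$ satisfies

$$\lambda_i=\lambda_{i+1}y_i+O(1/t),\qquad i\in[m].$$

Every limit point of $(y(t),\lambda(t))$ as $t\to\infty$ thus satisfies $\lambda_i=\lambda_{i+1}y_i$. If one $\lambda_i$ vanished, all would, so all are positive. Hence $\prod_iy_i=1$ and $y_1\ge2^{1-m}$. Every valid output therefore has

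$$\xi_1(t)=\Theta\big(t^{-1/(2^m-1)}\big)\qquad\text{as }t\to\infty. \tag{14}$$

Now run a finite tree on this family. We claim that, for large $t$, it follows a single path, and each computed quantity is a convergent Laurent series in $t^{-1/q}$ for some $q$ prime to $p$.

This follows by induction along the path. Arithmetic preserves the form, and the sign of such a series is eventually constant. A $k$-th root replaces $q$ by $kq$. By the Newton–Puiseux theorem, a root of a polynomial of degree less than $p$ replaces $q$ by $eq$ for some $1\le e<p$.

The leading exponent of the output therefore has a denominator prime to $p$. This contradicts (14). ∎

**Corollary 5.2.** For strictly convex quadratics, the following hold.

1. For $m=n=2$, no bounded number of arithmetic operations, comparisons and square roots solves Problem (P).

2. For every $r$ there is a dimension $m=n$ for which this remains true after adding one further operation: the exact minimization of a maximum of finitely many strictly convex quadratics in at most $r$ variables.

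*Proof.* For the first assertion, take $p=3$.

For the second, apply Carathéodory's theorem to the optimality condition of the new operation. Its result is also the minimizer for some subfamily of at most $r+1$ quadratics. By the Tarski–Seidenberg theorem, each coordinate of the minimizer for such a subfamily is characterized by sign conditions on a finite list of polynomials in that coordinate and the coefficients. The list depends only on $r$.

The coordinate is unique. It must therefore be a root of a listed polynomial that does not vanish identically for the given coefficients. Choose an odd prime $p$ larger than all degrees in the list, and put $m=p-1$. Then $p\mid2^m-1$ by Fermat's little theorem. Trying all subfamilies and all roots simulates the new operation with a bounded number of those allowed in Theorem 5.1. ∎

For fixed parameters, an iteration of SMBBMO or of the conjugate gradient methods in [3] uses only arithmetic, comparisons, square roots, convex quadratic programs and a line search. The quadratic programs can be solved by enumerating active sets. On quadratic objectives, an exact line search needs only square roots. Thus, with exact line searches, none of these methods has a data-independent bound on the number of iterations needed to solve Problem (P).

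### 5.2 The Min–Max Point Need Not Be Expressible by Radicals

Algorithm 1 uses the freedom to choose among the improving Pareto solutions. The usual choice, the Newton point of [10], would not work.

**Proposition 5.3.** Let $x=(\xi_1,\xi_2,\xi_3)$ and

$$F_1=\tfrac14(3\xi_1^2+\xi_2^2+2\xi_3^2)+\xi_1+\xi_2+2\xi_3,\qquad F_2=\tfrac14(\xi_1^2+3\xi_2^2+2\xi_3^2)+\xi_1+\xi_2 .$$

The minimizer of $\max\{F_1,F_2\}$ is not expressible by radicals over $\mathbb Q$.

*Proof.* For $\lambda=(\frac12+s,\frac12-s)$ with $|s|<\frac12$,

$$x(\lambda)=-\Big(\frac1{1+s},\ \frac1{1-s},\ 1+2s\Big).$$

At this point $F_1-F_2=-2Q(s)/(1-s^2)^2$, where

$$Q(s)=2s^5+s^4-4s^3-2s^2+3s+1 .$$

Since $Q(-\frac12)<0<Q(0)$, there is a root $s\in(-\frac12,0)$. For this root, $x(\lambda)$ is the unique minimizer of $\max\{F_1,F_2\}$.

We have the factorizations into irreducibles

$$Q\equiv s^4+s+1\pmod2,\qquad Q\equiv(s^2+2s+2)(2s^3+s+2)\pmod3 .$$

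The first forces any factorization over $\mathbb Z$ to contain a factor of degree at least $4$. The second excludes a linear factor. So $Q$ is irreducible, and its Galois group contains a $5$-cycle.

By Dedekind's theorem, the group also contains a permutation of cycle type $(2,3)$, whose cube is a transposition. The group is therefore $S_5$, and $\xi_3=-1-2s$ is not expressible by radicals. ∎

## 6. Conclusions

Finite termination extends to convex quadratic multiobjective problems whose Hessians have a positive definite sum, with no conjugacy assumption. In the real-number model with radicals, an exact Pareto solution that improves a noncritical starting point costs $2^{O(m)}\mathrm{poly}(n)$ operations for all data. Each objective receives at least a fraction $1/(3m)$ of its largest admissible decrease. The dependence on $m$ can be made polynomial exactly when linear programming is polynomial in the same model, and roots of order higher than two cannot be avoided.

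**Outlook.** Two questions are left open.

- **Matrix-free implementation.** Passing to a basic direction uses factorizations of the individual Hessians. Can the data-independent bound be kept with Hessian–vector products and only $O(m)$ stored vectors?

- **Number of rounds.** The bound $O(mn^2(m+\log n))$ comes from counting and may be far from sharp. We do not know the worst-case number of scaling rounds.

## References

[1] H. Mukai. Algorithms for multicriterion optimization. *IEEE Transactions on Automatic Control*, 25:177–186, 1980.

[2] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

[3] L. R. Lucambio Pérez and L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM Journal on Optimization*, 28:2690–2720, 2018.

[4] Y. Yuan and J. Stoer. A subspace study on conjugate gradient algorithms. *ZAMM*, 75:69–77, 1995.

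[5] J. Chen, L. Tang, and X. Yang. A subspace minimization Barzilai–Borwein method for multiobjective optimization problems. arXiv:2405.07996, 2024.

[6] S. T. Mahgoob. Barzilai–Borwein directions in restricted subspaces for vector optimization. doi:10.48047/jocaaa.2025.34.11.17, 2025.

[7] J. Chen and X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792, 2026.

[8] C. He and Z. Liu. A new subspace minimization conjugate gradient method with an adaptive initial stepsize strategy for vector optimization. arXiv:2612.05122, 2026.

[9] E. H. Fukuda, L. M. Graña Drummond, and A. M. Masuda. A conjugate directions-type procedure for quadratic multiobjective optimization. *Optimization*, 71:419–437, 2022.

[10] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20:602–626, 2009.

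[11] A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.

[12] D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

[13] Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *Journal of Complexity*, 10:271–280, 1994.

[14] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[15] J. Chen, L. Tang, and X. Yang. Preconditioned Barzilai–Borwein methods for multiobjective optimization problems. *Optimization Online*, 2024.

[16] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *Proceedings of STOC*, 183–192, 2015.

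[17] X. Allamigeon, S. Gaubert, and M. Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. *Journal of Symbolic Computation*, 85:25–54, 2018.

[18] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, vol. 1. Kluwer, 1998.

[19] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

[20] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[21] Y. Nesterov. *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[22] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12:441–450, 1987.

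[23] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49:138–169, 2020.

[24] S. Smale. Mathematical problems for the next century. *The Mathematical Intelligencer*, 20(2):7–15, 1998.
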